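# Limits of Swapping for Stable Roommates and Rooms with Symmetric Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the roommate model with rooms, $2n$ agents are placed in $n$ double rooms, and each agent adds its value for its roommate to its value for its room. An assignment is 2-person stable (2PS) if no two agents both gain by swapping places. Leng and Roy (2025) showed that repeated swapping finds a 2PS assignment in polynomial time when valuations are symmetric and binary. We study how far this result extends under symmetry.

Swapping stays polynomial if either the roommate values or the room values are polynomially bounded integers. Our main result is that, for arbitrary integer values, finding a 2PS assignment is PLS-complete, although one always exists. Moreover, there are symmetric instances and initial assignments from which every sequence of blocking swaps needs $2^{n^{\Omega(1)}}$ steps to reach stability, and computing a 2PS assignment reachable from a given assignment is PSPACE-hard. Finally, we prove the conjecture of Leng and Roy that no selection rule makes their swapping algorithm strategy-proof.

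## 1 Introduction

In the model of Chan et al. [4], agents care both about whom they live with and about where they live. All rooms are full, so the natural way for two dissatisfied agents to deviate is to exchange places. An assignment with no mutually profitable exchange is called 2-person stable. This extends the exchange stability of Alcalde [1]. A 2PS assignment need not exist, and deciding whether it does is NP-complete [3, 4].

Leng and Roy [12] found a tractable case. If all values are 0 or 1, and any two agents value each other equally, then swapping blocking pairs reaches a 2PS assignment in polynomial time. They observed that their argument, which tracks social welfare, fails for non-binary values. They also suggested that asymmetry is the main source of hardness.

There are good reasons to expect symmetry alone to suffice. It guarantees that a 2PS assignment exists [13]. If agents ignore rooms, a maximum weight matching is 2PS [2]. If they ignore roommates, letting them pick beds in turn gives a 2PS assignment. We show that the combination of these two easy cases is as hard as any local search problem.

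### 1.1 Our Contribution

Our main result (Theorem 9) is that finding a 2PS assignment under symmetric valuations, with integer values written in binary, is PLS-complete. Thus no polynomial-time algorithm exists unless every problem in PLS has one. As a corollary, it is PLS-complete to find an assignment whose social welfare cannot be raised by a single swap.

For the swapping algorithm of [12] we obtain an unconditional lower bound (Theorem 11). From suitable initial assignments it needs $2^{n^{\Omega(1)}}$ swaps, however the blocking pairs are selected. It is also PSPACE-hard to compute a 2PS assignment that the algorithm could reach from a given start.

These bounds need large values of both kinds. If either kind consists of small integers, swapping is fast whatever the other kind is (Proposition 2). Finally, a six-agent example proves Conjecture 1 of [12]. Table 1 summarizes the results.

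| Symmetric valuations | Finding a 2PS assignment | Swapping algorithm, any selection rule |
|---|---|---|
| Binary | Polynomial [12] | Not strategy-proof (Prop. 12) |
| Room values or roommate values in $\{0,\dots,L\}$ | Polynomial in the input size and $L$ | $O(n^5L)$ swaps (Prop. 2) |
| General | PLS-complete (Th. 9) | $2^{n^{\Omega(1)}}$ swaps in the worst case (Th. 11) |

*Table 1: Summary of results.*

### 1.2 Further Related Works

The closest work is by Massand and Simon [13]. They allocate the vertices of a graph to agents who value both their own vertex and their neighbors. For symmetric values they prove that swapping terminates and that finding a swap-stable allocation is PLS-complete. The roommate model is the case in which the graph is a perfect matching, the sparsest case in which everyone has a neighbor. Their hardness result uses uniform valuations of the vertices, and on a perfect matching that case is solved by a maximum weight matching. Ishizuka [9] adds exchange costs and proves PLS-completeness when each agent has nonzero value for at most five others. Bodlaender et al. [2] study the model without values for vertices.

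Gairing and Savani [6] prove PLS-completeness for symmetric hedonic games, in which coalition sizes may vary. Dumrauf, Monien and Tiemann [5] prove it for weighted three-dimensional matching with arbitrary weights on triples and moves that replace up to six triples. Our moves change two triples, our weights are sums over pairs, and both moving agents must gain. Hosseini et al. [7] study strategy-proofness and welfare in the roommate model.

Our reduction borrows three general ideas. Copies of a circuit that take turns holding the current solution go back to Johnson, Papadimitriou and Yannakakis [10] and to Schäffer and Yannakakis [14]. The latter also developed the use of reductions that preserve improving paths. A counter that advances in unit steps appears in the metered lines of Hubáček and Yogev [8]. Splitting a large move into a chain of small improving swaps is used by Komusiewicz and Morawietz [11]. The specific obstacle here is that an agent interacts with only one other agent at a time and cannot be paid to accept a swap.

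## 2 Model

An instance consists of a set $N$ of $2n$ agents, a set $R$ of $n$ rooms, roommate values $h_i(j)\ge 0$ and room values $v_i(r)\ge 0$. An *assignment* $\mu$ is a set of $n$ disjoint triples $(i,j,r)$. In such a triple, agent $i$ has utility $h_i(j)+v_i(r)$. Social welfare is the sum of all utilities. We write $[P]$ for 1 if the statement $P$ holds and for 0 otherwise.

**Preference Structures.** Valuations are *symmetric* if $h_i(j)=h_j(i)$ for all $i,j$, and we then write $h(i,j)$. They are *binary* if all values are 0 or 1. All instances in this paper are symmetric. Our constructions use negative and fractional values. These are removed at the end by scaling and by adding one constant to all values, which changes no comparison. Unspecified values are 0.

**Stability.** A *swap* exchanges two agents who live in different rooms. The two agents form a *blocking pair*, and the swap is a *blocking swap*, if both strictly gain. An assignment is *2PS* if it has no blocking pair. The *swapping algorithm* [12] takes an instance and an initial assignment, and performs blocking swaps until none remains. A *selection rule* chooses among the blocking pairs.

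**Strategy-proofness.** An algorithm is strategy-proof if no agent can raise its true utility by misreporting its values.

**Local Search.** We reduce from the generic problem of the class PLS [10]. Its input consists of circuits $g:\{0,1\}^m\to\{0,1\}^m$ and $f:\{0,1\}^m\to\{0,\dots,2^m-1\}$. A *solution* is a string $x$ with $f(g(x))\le f(x)$, and finding one is PLS-complete. We may assume that $m\ge2$ is a power of two and that $g(x)=x$ for every solution $x$.

The orbit $0^m,g(0^m),g^2(0^m),\dots$ then contains exactly one solution, which we call $x^*$. Computing $x^*$ is PSPACE-hard: let $x$ encode a step counter and a configuration of a polynomial-space machine, let $g$ perform one step, and let $f$ return the counter.

### 2.1 Structural Properties

Define the *potential* of an assignment by
$$\Psi(\mu)=\sum_{(i,j,r)\in\mu}\big(h(i,j)+v_i(r)+v_j(r)\big).$$
Unlike social welfare, it counts each roommate value once. The following potential argument is due to Massand and Simon [13].

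**Proposition 1.** *A swap changes $\Psi$ by the sum of the gains of the two swapping agents. Hence a 2PS assignment exists, and finding one is in PLS.*

*Proof.* If $i$ and $j$ swap in the triples $(i,i',r)$ and $(j,j',s)$, both quantities equal
$$h(i,j')+v_i(s)-h(i,i')-v_i(r)+h(j,i')+v_j(r)-h(j,j')-v_j(s).\qquad\square$$

**Proposition 2.** *If all roommate values, or all room values, lie in $\{0,\dots,L\}$ with $L\geq 1$, then every sequence of blocking swaps has length $O(n^5L)$.*

*Proof.* Let $y_1,\dots,y_k$, where $k\le 2n^2$, be the distinct values of the other kind. Blocking pairs depend only on the signs of $y_p-y_q+d$ for integers $|d|\le L$.

Modify the integer parts of the $y_p$ so that the least is 0 and every gap between consecutive ones that exceeds $L+1$ becomes $L+1$. Replace the fractional parts by numbers in $\{0,\frac1k,\dots,\frac{k-1}k\}$, keeping their order and ties. A difference of integer parts is either unchanged, or has the same sign and magnitude at least $L+1$ both before and after. So all the relevant signs are preserved.

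The new potential is a nonnegative multiple of $1/k$ of size $O(nkL)$, and every blocking swap raises it. $\square$

**Organization of the paper.** Section 3 turns the circuits $g,f$ into a search problem on two paths. Section 4 shows that symmetric valuations can simulate reserved seats and rents. Section 5 uses these tools to encode the two paths and proves the lower bounds. Section 6 treats strategy-proofness.

## 3 Two-Path Search

We build two layered acyclic graphs and consider one path in each. A long path records an evaluation of $g$. One path shrinks while the other grows and records the next evaluation, and then they exchange roles.

### 3.1 The Graphs

Take a circuit of input gates and two-input NAND gates that maps a string $x$ and an $m$-bit number $t$ to
$$x'=g(x),\qquad t'=\min\{t+1,f(x')\},\qquad z=\text{the position of the lowest 1 in } t'.$$
Positions are $0,\dots,m-1$, and $z=0$ if $t'=0$.

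We make four isomorphic *tracks*, indexed modulo 4, each with its own copy of this circuit. The *arguments* of a NAND gate are its two inputs. An input gate of track $s+1$ has one argument, namely the corresponding output gate for $(x',t')$ in track $s$, whose value it copies.

Some nodes of a track are *readers*. A reader is labeled with a gate and with a bit that it *claims* for this gate. A track has four consecutive parts.

1. **Gates.** There is one stage for each gate $\gamma$, in topological order. The stage begins with an entry node, which is the root of a complete binary tree with one level below the root for each argument of $\gamma$. The two children of a node are readers of that argument, claiming 0 and 1. The tree is followed by two directed paths of equal positive length, *chain 0* and *chain 1*. Each leaf points to the first node of chain $\beta$, where $\beta$ is the value of $\gamma$ on the bits claimed on the way to that leaf. The last nodes of both chains point to the next entry node.
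2. **Position.** An entry node is followed by a complete binary tree of readers of the $\log_2 m$ output bits of $z$.
3. **Rewards.** Each leaf of this tree is followed by its own *ladder* of $2m$ layers. Each layer consists of two readers, claiming 0 and 1, and both receive arcs from all nodes of the preceding layer (or from the leaf). The layers read the bits of $t'$ in positions $0,1,\dots,m-1,m-1,\dots,1,0$.
4. **Padding.** The last layers of all ladders point to the first node of one directed path.

Graph $G_0$ has a root pointing to the first nodes of tracks 0 and 2. Graph $G_1$ is formed in the same way from tracks 1 and 3. Let $M$ be the depth of the leaves in part 2. We give the padding $M$ nodes, so both graphs have depth $D=2M+2m$.

**Locks.** It remains to specify the chains. For each reader $Q$ that claims $1-\beta$ for $\gamma$, chain $\beta$ of $\gamma$ contains six consecutive nodes $X^-,X,Y^-,Y,W^-,W$, used for no other reader. We call $(X,Y,W,Q)$ a *lock*. Extra nodes pad the chains to equal length. The graphs have polynomial size, and the construction gives:

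(L) The reader $Q$ of a lock is either deeper than $W$ in the same track, or in the next track and hence in the other graph.

**Rewards.** A ladder node claiming that bit $k$ of $t'$ is 1 has reward $\rho=D2^k$. All other nodes have reward 0. Let $S_k(t)$ be the total reward up to depth $k$ of a path whose ladder claims the bits of $t$. It is linear in those bits. It equals 0 for $k\le M$ and $2Dt$ for $k\ge M+2m$. Since a ladder is a palindrome,
$$S_k(t)+S_{D-k}(t)=2Dt.\tag{1}$$

### 3.2 Moves and Values

A *configuration* consists of a directed path from the root of $G_0$ and one from the root of $G_1$. The nodes of these paths are *on*, all others are *off*, and the last nodes are the *heads*. In a lock, if $W$ is on then so is $Y$, and if $Y$ is on then so is $X$. A configuration is *consistent* if no lock has both $W$ and $Q$ on.

If both paths have positive length, they lie in tracks $s$ and $s+1$ for a unique $s$. We call them *old* and *new*, respectively. If exactly one has length 0, it is new and is regarded as lying in the track after that of the other. If both have length 0, the path in $G_0$ is new and lies in track 0.

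Throughout this section, $i$ is the length of the new path and $j$ that of the old path. The roles and lengths depend only on the heads. A configuration is *balanced* if $i+j\in\{D,D+1\}$.

A path of length at least $M$ is *complete*. It passes through one chain of every gate of its track. In a consistent configuration, every reader of that gate that is on must claim the bit of this chain. So a complete path evaluates the circuit correctly on some input. If the output is $(x,t,z)$, we say that it *carries* $(x,t)$, and then $t\le f(x)$. If both paths are complete and the old one carries $(x,t)$, then the new one carries $(g(x),\min\{t+1,f(g(x))\})$.

A configuration is *final* if it is consistent and balanced, both paths are complete, and the string carried by the old path is a solution.

**Moves.** A *push* extends one path by a node, and a *pop* deletes a head other than a root. If $i+j\le D$, a *forward move* pushes a node of the new path's track onto that path. Otherwise it pops the old path. A forward move is *safe* unless it pushes the node $W$ of a lock whose $Q$ is on, or the node $Q$ of a lock whose $X$ is on. Safe moves preserve consistency.

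**Lemma 3.** *Every configuration has a safe forward move.*

*Proof.* If $i+j>D$, then $j\ge1$ and the pop is safe. Otherwise $i<D$. The head of the new path is followed in its track either by one node that is not a reader, or by two readers with opposite claims on one gate.

In the first case, suppose the node is the $W$ of a lock. By (L), its $Q$ is deeper in the same track or lies in the next track, which the old path does not use. So $Q$ is off.

In the second case, the nodes $X$ of the two readers lie in different chains of one gate. At least one of them is off. $\square$

**Values.** The *value* $\Phi$ of a configuration with heads $a,b$ is the total reward of its nodes plus an integer $\omega(a,b)$. For balanced heads, let $\omega=D+i-j-\kappa$, where
$$\kappa=\begin{cases}0,& i\le M,\\ S_{D-j}(2^z)-S_{D-j}(2^z-1)+(i+j-D)\,\rho(\text{new head}),& M<i\le M+2m,\\ 2D,& i>M+2m.\end{cases}$$
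In the middle case, $z$ is the number claimed on the way to the ladder containing the new head.

For unbalanced heads, $\omega$ is $-\Theta$ times the distance from $i+j$ to $\{D,D+1\}$. Here $\Theta$ is 1 plus the sum of all rewards plus the largest $|\omega|$ over balanced heads. Thus every unbalanced configuration has smaller value than every balanced one.

**Lemma 4.** *Let $C$ and $C'$ be consistent, with $C'$ obtained from $C$ by a forward move. Then $\Phi(C')\ge\Phi(C)+1$, unless both are final.*

*Proof.* If $C$ is unbalanced, the move reduces the distance to $\{D,D+1\}$, and the choice of $\Theta$ gives the claim. So let $C$, and hence $C'$, be balanced. Write $t_{\rm old}$ and $t_{\rm new}$ for the numbers carried by complete paths.

If $i\le M$, then $j\ge M+2m$, and
$$\Phi=2D\,t_{\rm old}+D+i-j.\tag{2}$$
If $i>M+2m$, then $j\le M$, and
$$\Phi=2D\,(t_{\rm new}-1)+D+i-j.\tag{3}$$
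A forward move within one of these two ranges raises $i-j$, and hence $\Phi$, by 1. The roles change only in the move from $(i,j)=(D,1)$ to $(0,D)$. If the long path carries the number $t$, this move takes $\Phi$ from $2Dt-1$ to $2Dt$.

In the remaining case, $C$ or $C'$ lies in the middle range. Then both paths are complete in both configurations and keep their carried pairs. So either both configurations are final or neither is.

Suppose neither is, and let the old path carry $(x,t)$. Then $f(g(x))\ge f(x)+1\ge t+1$, so $t_{\rm new}=t+1$ and (2) agrees with (3). The numbers $t+1$ and $t$ have the same bits above position $z$. Their remaining bits are those of $2^z$ and $2^z-1$. By (1), the total reward in the middle range is therefore
$$S_i(t+1)+S_j(t)=S_{D-j}(t+1)+(i+j-D)\,\rho(\text{new head})+2Dt-S_{D-j}(t)=2Dt+\kappa .$$
So (2) holds for both configurations, and $\Phi$ rises by 1. $\square$

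Let $C_0$ be the consistent configuration in which one path has length $D$ in track 0 and evaluates the circuit on $(0^m,0)$, while the other has length 0. A *climb* is a sequence of consistent configurations starting at $C_0$ in which each step is a push or a pop and $\Phi$ never decreases.

**Lemma 5.** *Let $T$ be least with $g^T(0^m)=x^*$. If a climb ends in a final configuration, then the old path there carries $x^*$, and the climb has at least $T-1$ steps.*

*Proof.* Since $C_0$ is balanced, so is the entire climb. A push or pop between balanced configurations is a forward move or the reverse of one. In particular, pushing a path of length 0 into the wrong track reverses the last pop of an old path.

By Lemma 4, reversed moves occur only between final configurations, where both paths are already complete. So a path becomes complete only by a forward push. At that moment the old path has length $D-M+1\ge M$. If it carries $x$, the new path then carries $g(x)$.

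After $k$ such events, every complete path therefore carries $g^l(0^m)$ for some $l\le k+1$. The only solution on the orbit is $x^*$, and carrying it requires $k\ge T-1$. $\square$

## 4 Groups and Rents

This section adds two features to the model and shows that ordinary symmetric instances can simulate them.

### 4.1 Groups

In a *grouped instance*, the agents are partitioned into groups. The two seats of each room are reserved for two different groups, and each group has as many seats as members. Assignments must respect the reservations, and only members of the same group may swap. A *single room* is a room whose second seat is reserved for a group consisting of one dummy agent, all of whose values are 0.

**Lemma 6.** *From a grouped instance one can construct in polynomial time an ordinary symmetric instance on the same agents and rooms with the following properties. Every 2PS assignment respects the reservations. An assignment that respects them has the same blocking pairs in both instances.*

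*Proof.* Let the groups be $N_1,\dots,N_k$, and let $R_l$ be the set of rooms with a seat for $N_l$. Choose an integer $J$ exceeding every possible difference between two utilities, and put $J_l=3^{k-l}J$.

For each $l$, add $J_l$ to $h(x,y)$ whenever exactly one of $x,y$ is in $N_l$. For $r\in R_l$, add $J_l$ to $v_x(r)$ if $x\in N_l$, and subtract it otherwise. An agent $x$ living with $y$ in $r$ thereby receives $J_l$ times its *$l$-th score*, which is
$$[y\notin N_l]+[r\in R_l]\quad\text{if }x\in N_l,\qquad\qquad [y\in N_l]-[r\in R_l]\quad\text{if }x\notin N_l .$$
Since $J_l=J+2\sum_{l'>l}J_{l'}$, agents compare scores lexicographically and use their original utilities only to break ties.

Call $N_l$ *in place* if each room of $R_l$ contains exactly one of its members. In that case, members have $l$-th score 2 in every seat held by a member. Non-members have $l$-th score 0 in every seat held by a non-member.

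Suppose $N_l$ is the first group not in place. As $|N_l|=|R_l|$, some room $r\in R_l$ contains no member of $N_l$, and some $x\in N_l$ has $l$-th score at most 1. At most one earlier group has a seat in $r$, so $r$ contains an agent $y$ of a later group. Swapping $x$ and $y$ preserves their earlier scores. It raises the $l$-th score of $x$ to 2, and that of $y$ from $-1$ to at least 0. So they block.

Now suppose all groups are in place. A swap within a group changes no score. A swap of $x\in N_l$ with a member of a later group preserves the earlier scores of $x$ and lowers its $l$-th score to 1. So it is not blocking. $\square$

### 4.2 Rents

A swap may raise $\Psi$ while one of the two agents loses. Rents let us shift part of the gain to that agent.

An *instance with rents* is a grouped instance with integer values and a distinguished room $r^*$, the *hall*. The seats of the hall belong to groups $A$ and $B$, which share no other room. For each ordered pair $c,d$ with one agent from $A$ and one from $B$, an integer $\operatorname{rent}(c,d)$ is given.

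When the hall holds $c$ and $d$, the amount $\operatorname{rent}(c,d)$ is subtracted from the utility of $c$. The *same* amount is subtracted from the utility that another agent expects from swapping with $c$. An assignment is *stable* if it has no blocking pair in this sense. The potential $\Psi$ ignores rents.

**Lemma 7.** *From an instance $I$ with rents one can construct in polynomial time an ordinary symmetric instance $I'$, with a class of regular assignments, each having an image in $I$. Images, and a regular preimage of any assignment of $I$, are computable in polynomial time. Moreover:*

*(a) Every 2PS assignment of $I'$ is regular and has a stable image.*

*(b) A blocking swap turns a regular assignment into a regular one. It either preserves the image or changes it by one swap that does not decrease the potential of $I$.*

*Proof.* By Lemma 6 it suffices to construct a grouped instance $I'$. We replace each agent of $A\cup B$ by many copies. Each copy guesses its partner in the hall and charges the corresponding rent. A copy with a wrong guess is exchanged for one with the right guess.

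**Copies.** Replace each $c\in A\cup B$ by the $|A||B|$ copies $(c,d,e)$, where $d$ ranges over the opposite group and $e$ over the group of $c$. The copies from $A$ form one group and those from $B$ another. Copies inherit the values of their originals, with two exceptions. For copies $x=(c,d,e)$ and $y=(c',d',e')$ from opposite groups, set
$$h(x,y)=h(c,c')-\operatorname{rent}(d,c)-\operatorname{rent}(d',c')-\tfrac18[d\ne c']-\tfrac18[d'\ne c],$$
$$v_x(r^*)=v_c(r^*)+\operatorname{rent}(d,c).$$
The roommate values remain symmetric. The utility of $x$ in the hall with $y$ is
$$h(c,c')+v_c(r^*)-\operatorname{rent}(d',c')-\tfrac18[d\ne c']-\tfrac18[d'\ne c].\tag{4}$$
Define the *level* of a copy by
$$\lambda(c,d,e)=h(c,d)+v_c(r^*)-\operatorname{rent}(e,d)-\tfrac18[e\ne c]-\tfrac1{16}.$$
Choose an integer $\Lambda$ such that all levels, and all utilities that copies can have in original rooms, are less than $\Lambda$ in absolute value.

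**Closets.** Number the agents of $A\cup B$ by distinct positive integers $\operatorname{ind}(c)$. Give each $c$ a set of $|A||B|-1$ new rooms, its *closets*, each with one seat for the group containing its copies.

Let $s$ be a closet of $c$, and let $x$ belong to that group. If $x$ is a copy of $c$, put $\lambda_s(x)=\lambda(x)$ and $v_x(s)=0$. Otherwise $x$ is a *stranger* in $s$, and we put $\lambda_s(x)=\Lambda$ and $v_x(s)=-4\Lambda\operatorname{ind}(c)$.

The second seat of $s$ belongs to a new group with one *attendant* $\alpha_{s,x}$ for each such $x$. The other seats of this new group are in single rooms. Set
$$h(x',\alpha_{s,x})=\lambda_s(x)+\tfrac1{32}[x'=x],\qquad v_{\alpha_{s,x}}(s)=-\lambda_s(x)-\tfrac1{64}.$$

An assignment is *regular* if it respects the reservations and no closet holds a stranger. Exactly one copy of each $c$ is then in an original room. Replacing these copies by their originals gives the image. Regular preimages are easy to construct.

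**Proof of (a).** Take an assignment with no blocking pair. The attendant $\alpha_{s,x}$ gets $\frac1{64}$ in $s$ with $x$, gets $-\frac1{64}$ in $s$ with anyone else, and gets 0 outside $s$. So a closet $s$ that holds $x$ also holds $\alpha_{s,x}$.

Suppose a closet $s$ of $c$ holds a stranger $x$, and choose it with $\operatorname{ind}(c)$ largest. Some copy $x'$ of $c$ is outside the closets of $c$. It has utility less than $\Lambda$ and would get $\Lambda$ in $s$. The stranger $x$ has utility $\Lambda+\frac1{32}-4\Lambda\operatorname{ind}(c)<-\Lambda$.

If $x'$ is in an original room, $x$ would get more than $-\Lambda$ there. Otherwise $x'$ is a stranger in a closet whose owner has smaller index, and $x$ would get at least $\Lambda-4\Lambda(\operatorname{ind}(c)-1)$ there. In both cases $x$ and $x'$ block. Hence the assignment is regular.

Let the hall hold $x=(c,d,e)$ and $y=(c',d',e')$, and suppose $d\ne c'$. Then the copy $\hat x=(c,c',d')$ is in a closet of $c$. By (4), $x$ has utility $\lambda(\hat x)-\frac1{16}$, and it would get $\lambda(\hat x)$ in that closet. The copy $\hat x$ has utility $\lambda(\hat x)+\frac1{32}$ and would get $\lambda(\hat x)+\frac1{16}$ in the hall. They would block, so $d=c'$. Symmetrically, $d'=c$.

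Thus (4) charges the correct rent for both seats of the hall. In any swap between original rooms, each agent's gain differs by at most $\frac14$ from the corresponding gain in the image. Gains in $I$ are integers, so a blocking pair of the image would give one in $I'$.

**Proof of (b).** In a regular assignment every copy has utility greater than $-\Lambda$, whichever attendants are present. As a stranger it would get less than $-\Lambda$. So blocking swaps preserve regularity, and those involving a closet or an attendant preserve the image.

Any other blocking swap induces a swap of the image. The rent term in (4) cancels in the sum of the two gains. By Proposition 1, this positive sum differs by at most $\frac14$ from the change in the potential of the image. That change is an integer, so it is nonnegative. $\square$

## 5 General Symmetric Valuations

We now encode two-path search as an instance $I$ with rents. A path is represented by moving each of its nodes into the room of the next node, and its head into the hall.

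### 5.1 The Instance

Every node of $G_0$ and $G_1$ is an agent. The groups $A$ and $B$ are the two node sets. Besides the hall, each non-root node $q$ has a room $r_q$ with a seat for the group of $q$. A node $p$ is *misplaced* in $r_q$ if it is neither $q$ nor a predecessor of $q$. Here and below, predecessors and successors are immediate ones.

Each lock $(X,Y,W,Q)$ has a group of four agents: two *keys* $k_W,k_Q$ and two *blanks* $o_W,o_Q$. This group has the second seats of $r_X,r_Y,r_W,r_Q$. All other rooms $r_q$ are single rooms.

**Ordinary values.** Let $\bar\rho$ be 1 plus the largest reward, and put $\operatorname{cost}(p)=100(\bar\rho-\rho(p))\ge100$. Set $v_p(r_q)=-\operatorname{cost}(p)$ for each arc $(p,q)$. For nodes $a,b$ of different graphs, set
$$h(a,b)=100\big(\omega(a,b)+\rho(a)+\rho(b)+\bar\rho\,(\operatorname{depth}a+\operatorname{depth}b)\big).$$
For any configuration with heads $a,b$, this gives
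$$h(a,b)-\sum_{p\text{ on},\ p\ne a,b}\operatorname{cost}(p)=100\,\Phi.\tag{5}$$
In each lock set
$$h(X^-,k_Q)=6,\quad h(X^-,k_W)=-6,\quad h(Y^-,o_W)=4,\quad h(Y^-,o_Q)=-4.$$
The room values of the lock agents are the entries of Table 2 with all brackets set to 0. The two entries $-2K$ count as penalties, and the others are ordinary.

| | $r_X$ | $r_Y$ | $r_W$ | $r_Q$ |
|---|---|---|---|---|
| $k_W$ | $3-6[X]$ | $-1$ | $1$ | $-K[Q]$ |
| $k_Q$ | $-3+6[X]$ | $-1$ | $-3K[W]$ | $1$ |
| $o_W$ | $-2K$ | $-2+4[Y]$ | $1-3K[W]$ | $-K[Q]$ |
| $o_Q$ | $-2K$ | $2-4[Y]$ | $-3K[W]$ | $1-K[Q]$ |

*Table 2: Utilities of the lock agents when no node is misplaced. The bracket $[X]$ is 1 if $X$ is on, that is, if $r_X$ holds a predecessor of $X$. The other brackets are analogous.*

**Rents.** Put $\operatorname{rent}(a,b)=h(a,b)+10+\operatorname{cost}(a)$ if a forward move at heads $a,b$ pushes onto the path of $a$. Otherwise put $\operatorname{rent}(a,b)=h(a,b)+10$.

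**Penalties.** Let $E\ge100$ be an integer exceeding the sum of the absolute values of all ordinary values and rents. Let $\nu$ be the number of nodes, and put $K=2E(\nu+1)$. Number the nodes by a bijection $\eta$ to $\{1,\dots,\nu\}$ such that deeper nodes get smaller numbers. The penalties are:

- $v_{o_W}(r_X)=v_{o_Q}(r_X)=-2K$ in each lock.
- $h(W^-,u)=-3K$ for each agent $u\ne k_W$ of the lock.
- $h(p,u)=-K$ for each predecessor $p$ of $Q$ and each agent $u\ne k_Q$ of the lock.
- If $p$ would be misplaced in $r_q$, then
$$v_p(r_q)=\begin{cases}-2E\,\eta(q),&\text{if $p$ is a predecessor of a reader and }\operatorname{depth}q\ge\operatorname{depth}p+2,\\-4K\,\eta(q),&\text{otherwise.}\end{cases}$$

Every penalty is at most $-2E$. Predecessors of readers are entry nodes or readers, so they do not lie in chains. We record three consequences of the definitions.

(i) A node $q$ has utility 0 in $r_q$, and negative utility whenever it occupies another seat of its group. Indeed, its value for the agents of its own lock, if it has one, is 0. In the hall it gets at most $-10$ after rent, and elsewhere it gets at most $-100+6$.

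(ii) A node expects more than $-E$ from swapping into the hall.

(iii) If $p$ is a predecessor of a reader, and $q$ in the same graph has depth at least $\operatorname{depth}p+2$, then $p$ gets exactly $-2E\eta(q)$ in $r_q$. Indeed, among lock agents $p$ has nonzero values only for those whose reader is a successor of $p$. By (L), these locks have no node of such depth in the graph of $p$.

An assignment with no misplaced node *represents* a configuration, as follows. A root is in the hall or in the room of a successor. In the latter case that successor is displaced from its room, so it too is in the hall or in the room of a successor. Continuing, we obtain a path whose head is in the hall.

The remaining nodes occupy their own set of rooms, each at a depth at least its own. Comparing sums of depths shows that each is in its own room. Thus $r_q$ holds the previous node of the path if $q$ is on, and holds $q$ otherwise.

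### 5.2 Stable Assignments

**Lemma 8.** *Every stable assignment of $I$ represents a final configuration.*

*Proof.* **Step 1: no node is misplaced.** Otherwise choose $q$ with $\eta(q)$ largest such that $r_q$ holds a misplaced node $p$. A room with a larger number holds its own node or a predecessor, and neither can be $q$. So $q$ is in the hall or in a room $r_{q'}$ with $\eta(q')<\eta(q)$. By (i), $q$ gains by swapping with $p$.

The utility of $p$ is at most $v_p(r_q)+6<-E$. If $q$ is in the hall, $p$ gains by (ii). So let $q$ be in $r_{q'}$.

- If $v_p(r_q)=-4K\eta(q)$, then in $r_{q'}$ the node $p$ gets at least $-4K\eta(q')-3K\ge v_p(r_q)+K$.
- Otherwise (iii) applies to $q'$, which is at least as deep as $q$. Then $p$ gets $-2E\eta(q')\ge v_p(r_q)+2E$.

In every case $p$ and $q$ block. Hence the assignment represents a configuration $C$, and Table 2 applies.

**Step 2: if $Q$ is on, then $r_Q$ holds $k_Q$.** Otherwise the predecessor $p$ in $r_Q$ has utility less than $-K$. The node $Q$ is in the hall or in the next room of the path. By (ii) and (iii), $p$ would get at least $-2E\nu>-K$ there. By (i), $Q$ also gains from this swap.

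**Step 3: if $W$ is on, then $r_Q$ does not hold $k_Q$.** Suppose it does. Since $X$ is on, $k_Q$ prefers $r_X$ to $r_Q$. A blank prefers $r_Q$ to $r_X$, so stability forces $k_W$ to be in $r_X$, where it has utility $-3$. Then $r_W$ holds a blank with utility at most $1-3K$. Swapping these two agents gives them $1$ and $-2K$, so they block.

By Steps 2 and 3, $C$ is consistent.

**Step 4: keys are available for safe pushes.** Suppose $W$ can be pushed safely. Then $X,Y$ are on and $W,Q$ are off. By Table 2, $r_X$ is the unique best room for $k_Q$ and the unique worst room for the other three agents. So $k_Q$ is in $r_X$. Among the remaining rooms and agents, $r_Y$ is best for $o_W$ and worst for the other two, so $o_W$ is in $r_Y$. Of the last two rooms, $k_W$ prefers $r_W$ and $o_Q$ prefers $r_Q$. Hence $k_W$ is in $r_W$.

Suppose instead that $Q$ can be pushed safely. Then all four nodes of the lock are off. The same argument places $k_W$ in $r_X$, then $o_Q$ in $r_Y$, and finally $k_Q$ in $r_Q$.

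**Step 5: $C$ is final.** Otherwise Lemmas 3 and 4 give a safe forward move that raises $\Phi$ by some $\Delta\ge1$. Let it change one head from $a$ to $a'$, and let $b$ be the other head. We show that $a$ and $a'$ block.

If the move is a push, $a$ has utility $-\operatorname{cost}(a)-10$. By Step 4, it would get at least $-\operatorname{cost}(a)-6$ in $r_{a'}$. The node $a'$ has utility 0. By (5), in the hall it expects
$$h(a',b)-h(a,b)-10-\operatorname{cost}(a)=100\Delta-10>0 .$$

If the move is a pop, $a$ gains by (i). The node $a'$ has utility at most $-\operatorname{cost}(a')+6$. By (5), in the hall it expects
$$h(a',b)-h(a,b)-10=100\Delta-10-\operatorname{cost}(a'),$$
which is larger. Both cases contradict stability. $\square$

Combining the lemmas gives the main result.

**Theorem 9.** *Finding a 2PS assignment under symmetric valuations, with nonnegative integer values written in binary, is PLS-complete.*

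*Proof.* Membership is Proposition 1. Given $g$ and $f$, construct $I$ as above and then $I'$ by Lemma 7. This takes polynomial time. A 2PS assignment of $I'$ has a stable image, which represents a final configuration by Lemma 8. Its old path carries a solution, which can be read off in polynomial time. $\square$

**Corollary 10.** *Finding an assignment whose social welfare cannot be increased by one swap is PLS-complete, even under symmetric valuations.*

*Proof.* Membership is immediate. Double all room values of a symmetric instance. The new social welfare equals twice the old potential. An assignment that no swap improves is therefore 2PS in the old instance, by Proposition 1. $\square$

### 5.3 Sequences of Swaps

**Theorem 11.** *The following hold under symmetric valuations with nonnegative integer values written in binary.*

*(a) There is an $\varepsilon>0$ such that, for infinitely many $n$, some instance with $n$ rooms and values of polynomial bit length has an initial assignment from which every sequence of blocking swaps to a 2PS assignment has length at least $2^{n^\varepsilon}$.*

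*(b) Given an instance and an initial assignment, it is PSPACE-hard to compute a 2PS assignment reachable from it by blocking swaps.*

*Proof.* Call an assignment of $I$ *clean* if no agent incurs a penalty. A clean assignment represents a configuration. This configuration is consistent, because $r_X$ must hold a key, whereas having both $W$ and $Q$ on would require both keys elsewhere.

There is a clean assignment representing $C_0$. In each lock, put $k_W$ in $r_W$ and $k_Q$ in $r_X$ if $W$ is on. Otherwise put $k_W$ in $r_X$ and $k_Q$ in $r_Q$. Let $\mu_0$ be a regular preimage of this assignment in $I'$.

Consider a sequence of blocking swaps from $\mu_0$ to a 2PS assignment. By Lemma 7(b), its images, with repetitions deleted, form a sequence of swaps in $I$ along which $\Psi$ never decreases. Clean assignments have $\Psi>-E$, and all others have $\Psi<E-2E=-E$. So all the images are clean.

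A swap of lock agents leaves the configuration unchanged. We claim that a swap of nodes must involve the hall. Suppose it involved rooms $r_q$ and $r_{q'}$, with neither node misplaced in either room. The depths of $q$ and $q'$ then differ by at most 1.

- If they are equal, both rooms must hold predecessors. Then $q$ and $q'$ are on at the same depth of one graph, which is impossible.
- If $q'$ is deeper, both swapped nodes have the depth of $q$. Both would then equal $q$, which is also impossible.

So a swap of nodes moves a head into its own room or into the room of a successor. It is therefore a pop or a push. By (5), it changes $\Psi$ by 100 times the change in $\Phi$, up to an error of at most 6 from one lock agent. As $\Phi$ is an integer, it does not decrease.

The represented configurations, again with repetitions deleted, thus form a climb. By Lemmas 7(a) and 8, it ends in a final configuration. By Lemma 5, the last assignment reveals $x^*$, which proves (b).

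For (a), read strings as numbers and take $f(x)=x$ and $g(x)=\min\{x+1,2^m-1\}$. Lemma 5 gives at least $2^m-2$ swaps, while the size of $I'$ is polynomial in $m$. $\square$

## 6 Binary & Symmetric Valuations

We finally return to the setting of Leng and Roy. They showed that the swapping algorithm can be manipulated under some selection rules, and conjectured that this holds for all of them [12, Conjecture 1]. In the following example the selection rule never has a choice.

**Proposition 12.** *Under binary and symmetric valuations, no selection rule makes the swapping algorithm strategy-proof, even if agents can misreport only room values.*

*Proof.* Let the initial assignment be $\{(a,b,r_1),(c,d,r_2),(e,f,r_3)\}$. Set
$$h(a,f)=v_c(r_1)=v_d(r_3)=v_f(r_2)=v_f(r_3)=1,$$
and let all other values be 0. Agents $b$ and $e$ are indifferent and never block.

Initially, $f$ cannot gain from any swap. Agent $a$ gains only by swapping with $e$, agent $c$ only with $a$ or $b$, and agent $d$ only with $e$ or $f$. So under truthful reports the algorithm stops at once, and $a$ gets utility 0.

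Suppose $a$ reports $v_a(r_2)=1$. Now $(a,c)$ is the unique blocking pair. After this swap, $(d,f)$ is the unique blocking pair. The second swap gives $\{(c,b,r_1),(a,f,r_2),(e,d,r_3)\}$, where every agent has its maximum reported utility. The algorithm stops, and the true utility of $a$ is 1. $\square$

## 7 Conclusion

Symmetry guarantees that a 2PS assignment exists, but it does not make one easy to find. Swapping is efficient when either room values or roommate values are small integers. When both are unrestricted, the search problem is PLS-complete, and no selection rule avoids $2^{n^{\Omega(1)}}$ swaps in the worst case.

Two questions remain. In our instances, an agent may have nonzero values for many others, so it would be interesting to know whether hardness persists when this number is bounded. The polynomial overhead of our construction is also large, and we do not know whether a shortest sequence of blocking swaps to stability can have length $2^{\Omega(n)}$.

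## References

[1] J. Alcalde. Exchange-proofness or divorce-proofness? Stability in one-sided matching markets. *Economic Design* 1, 1994.

[2] H. L. Bodlaender, T. Hanaka, L. Jaffke, H. Ono, Y. Otachi and T. C. van der Zanden. Hedonic seat arrangement problems. arXiv:2002.10898, 2020.

[3] K. Cechlárová and D. F. Manlove. The exchange-stable marriage problem. *Discrete Applied Mathematics* 152, 2005.

[4] P. H. Chan, X. Huang, Z. Liu, C. Zhang and S. Zhang. Assignment and pricing in roommate market. *AAAI*, 2016.

[5] D. Dumrauf, B. Monien and K. Tiemann. Multiprocessor scheduling is PLS-complete. *HICSS*, 2009.

[6] M. Gairing and R. Savani. Computing stable outcomes in symmetric additively-separable hedonic games. arXiv:1509.05322, 2015.

[7] H. Hosseini, S. Narang and S. Roy. Strategyproof matching of roommates and rooms. arXiv:2412.13887, 2024.

[8] P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

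[9] T. Ishizuka. Graphical one-sided markets with exchange costs. arXiv:2305.12604, 2023.

[10] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences* 37, 1988.

[11] C. Komusiewicz and N. Morawietz. Finding 3-swap-optimal independent sets and dominating sets is hard. *MFCS*, 2022.

[12] J. Leng and S. Roy. Algorithms for stable roommate with externalities. arXiv:2508.14194, 2025.

[13] S. Massand and S. Simon. Graphical one-sided markets. *IJCAI*, pages 492–498, 2019.

[14] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20, 1991.
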